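\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ov}{\overline}
\allowdisplaybreaks

\begin{document}
\title{The Capacity Region of Private Information Delivery\\ with Limited Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private information delivery (PID), $N$ servers store uncoded copies of $K$ independent uniform messages and deliver one of them to a user, with zero error and without revealing anything about its index. We allow the servers to hold keys whose joint distribution is chosen by the designer. For every storage pattern, we determine the exact tradeoff among the $N$ download sizes, the $N$ individual key sizes, the total key size, and the leakage about undelivered messages. The region is a polyhedron described by partition inequalities. Linear schemes achieve it, and the converse holds for all schemes. When the storage may also be designed, with $N\ge K$ servers, $2\le M<K$ messages per server, $\eta$ symbols of common randomness per message symbol, and unrestricted leakage, the capacity is $\frac{KM-K-M}{K(K-2-\eta)}$ for $\eta\le \frac KM-1$ and $\frac MK$ beyond. Finally, if limits are placed on the joint entropies of pairs of keys, then achievability for a given storage pattern becomes undecidable.
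\end{abstract}

\section{Introduction}
Private information delivery (PID) was introduced by Sun \cite{PID}. A collection of $K$ identically distributed messages is spread over $N$ servers, and one message must be handed to a user who is not to find out which one it is. A typical use is to release one record of a distributed database without disclosing whose record it is. The difficulty is that a server that lacks the delivered message must look as active as one that has it, and whatever it sends must cancel at the user. The schemes of \cite{PID} arrange this with shared randomness, which is assumed to be free. With $M$ messages per server and sufficiently many servers, they reach the optimal rate of $M/K$ message symbols per downloaded symbol. They consume $K/M-1$ key symbols per message symbol, so the key can be much longer than the message.

Two questions on randomness are left open in \cite{PID}. How does the rate depend on the amount of randomness? And when the servers hold correlated keys rather than one common key, what is the rate region of these keys? The minimum key sizes are known when each of $K$ servers stores one distinct message \cite{Anon}. Later work on coded storage \cite{VR} optimizes the download and records the key sizes that its scheme uses. We answer both questions for all uncoded storage patterns.

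A new effect appears once the contents of the servers overlap. Take $K=N=3$ and $M=2$, for which \cite{PID} achieves rate $2/3$ with half a key symbol per message symbol. The following scheme for one-bit messages has no key at all.
\begin{equation}
\begin{array}{|c|c|c|c|}\hline
 & \mbox{\small Server 1} & \mbox{\small Server 2} & \mbox{\small Server 3}\\ \hline
\mbox{\small Storage} & W_1,W_2 & W_2,W_3 & W_3,W_1\\ \hline
\mbox{\small Deliver $W_1$} & W_1+W_2 & W_2+W_3 & W_3\\ \hline
\mbox{\small Deliver $W_2$} & W_1 & W_2+W_3 & W_3+W_1\\ \hline
\mbox{\small Deliver $W_3$} & W_1+W_2 & W_2 & W_3+W_1\\ \hline
\end{array}
\end{equation}
The user always receives three independent fair bits and outputs their sum, so the index is hidden. The undelivered messages act as the shared coins of Chaum's dining cryptographers \cite{Chaum}. There are two costs. The rate falls to $1/3$, and the user learns something about the undelivered messages. Such leakage is permitted by the model of \cite{PID}, but it may be undesirable, so we treat it as one more resource.

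Our main result, Theorem \ref{thm:region}, is the exact region of download sizes, individual key sizes, total key size and leakage, for every storage pattern. Theorem \ref{thm:design} optimizes the storage for $N\ge K$ and $2\le M<K$, and gives the capacity in closed form. With no keys and unrestricted leakage, this capacity is
\begin{equation}
\frac{KM-K-M}{K(K-2)}=\frac{M-1}{K}+\frac{M-2}{K(K-2)}. \label{eq:nokey}
\end{equation}
In this regime, one extra message per server is therefore worth at least as much rate as unlimited common randomness. Theorem \ref{thm:undec} shows that the next finer question has no computable answer. Once pairs of keys are constrained, no algorithm decides achievability for general storage patterns.

The scheme rests on Lov\'asz's theorem on generic hyperplane sections \cite{Lovasz} and on Rado's theorem \cite{Rado}. The converse must handle nonlinear schemes that use the keys differently for different messages. It compares two deliveries through an auxiliary random variable that is extremal for the key distribution. The extremal value is never computed, because it appears on both sides of the resulting inequality.

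\bigskip
{\it Notation: We write $[1:N]=\{1,\dots,N\}$, and $A_{\cB}=(A_n)_{n\in\cB}$ for an index set $\cB$. The complement of a set of servers $\cB$ is $\ov{\cB}$. For $x\in\mathbb{R}^N$, let $x(\cB)=\sum_{n\in\cB}x_n$ and $x_\Sigma=x([1:N])$. We write $(y)^+=\max\{y,0\}$. The parts of a partition are nonempty. All random variables take finitely many values.}

\section{Problem Statement}
Fix any finite field $\mathbb{F}_q$, and measure entropy in $q$-ary units. The $K\ge2$ messages $W_1,\dots,W_K$ are independent and uniform on $\mathbb{F}_q^L$, where $L$ is chosen by the scheme. Write $\bW=W_{[1:K]}$ and $\bW_{-J}=W_{[1:K]\setminus J}$.

A \emph{storage pattern} is a list of nonempty sets $\cN_1,\dots,\cN_K\subseteq[1:N]$, where $\cN_k$ is the set of servers that store $W_k$. Server $n$ thus stores $S_n=(W_k:n\in\cN_k)$. For $J\subseteq[1:K]$, let $\cN_J=\bigcup_{j\in J}\cN_j$.

Server $n$ also holds a key $Z_n$, which includes any private coins. The joint distribution of $Z=(Z_1,\dots,Z_N)$ is part of the scheme, and $Z$ is independent of $\bW$. To deliver $W_k$, Server $n$ sends an answer $A_n^{[k]}\in\mathbb{F}_q^{D_n}$. With $A^{[k]}=(A_1^{[k]},\dots,A_N^{[k]})$, we require for all $k$ and $n$ that
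\begin{align}
&\mbox{[Encoding]} && H(A_n^{[k]}\mid S_n,Z_n)=0,\\
&\mbox{[Correctness]} && H(W_k\mid A^{[k]})=0,\\
&\mbox{[Privacy]} && (A^{[k]},W_k)\mbox{ has the same distribution as }(A^{[1]},W_1).\label{eq:priv}
\end{align}
We write $(A,W)$ for a pair with the common distribution in (\ref{eq:priv}). Note that $W$ is a function of $A$.

A nonnegative tuple $(\delta,\rho,\eta,\lambda)\in\mathbb{R}^N\times\mathbb{R}^N\times\mathbb{R}\times\mathbb{R}$ is \emph{achievable} if for every $\epsilon>0$ some scheme satisfies, for all $n$ and $k$,
\begin{equation}
\frac{D_n}{L}\le\delta_n+\epsilon,\quad \frac{H(Z_n)}{L}\le\rho_n+\epsilon,\quad \frac{H(Z)}{L}\le\eta+\epsilon,\quad \frac{I(A^{[k]};\bW_{-\{k\}})}{L}\le\lambda+\epsilon. \label{eq:costs}
\end{equation}
These are the download, the individual key size, the total key size and the leakage. The \emph{capacity region} is the set of achievable tuples, and the \emph{rate} of a tuple is $1/\delta_\Sigma$. The model of \cite{PID} corresponds to leaving $\rho$ and $\lambda$ unconstrained, since every server may then be given all of $Z$.

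\section{Results}
For $d,b\in\mathbb{R}^N$, $t\in\mathbb{R}$ and $J\subseteq[1:K]$, define
\begin{equation}
r(J)=d(\cN_J)-\big(t-b(\ov{\cN_J})\big)^+. \label{eq:r}
\end{equation}

\begin{theorem}\label{thm:region}
For every storage pattern, $(\delta,\rho,\eta,\lambda)$ is achievable if and only if there exist $d,b\in\mathbb{R}^N$ and $t\in\mathbb{R}$ such that
\begin{align}
&d_n\le\delta_n,\quad b_n\le\rho_n,\quad t\le\eta,\quad d_\Sigma-1-t\le\lambda &&\mbox{for all }n,\label{c:cost}\\
&0\le b_n\le d_n,\quad 0\le t\le b_\Sigma &&\mbox{for all }n,\label{c:box}\\
&r(\{j\})\ge1 &&\mbox{for all }j,\label{c:cover}\\
&d_\Sigma-1-t\le\sum_{P\in\cP}\min\{|P|,\,r(P)-1\} &&\mbox{for all $k$ and all partitions $\cP$ of }[1:K]\setminus\{k\}.\label{c:part}
\end{align}
Linear schemes achieve the whole region.
\end{theorem}

The proof is in Section \ref{sec:region}. Since $r(J)$ is a minimum of two linear functions, the conditions amount to finitely many linear inequalities with integer coefficients. The capacity region is a projection of their solution set, and hence a rational polyhedron.

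The conditions may be read as follows, in units of one message. The answers have $d_\Sigma$ dimensions. The delivered message fills one and the keys fill $t$, so the undelivered messages must fill the other $d_\Sigma-1-t$. A set $P$ of undelivered messages can supply no more than its entropy $|P|$. It can also supply no more than $r(P)-1$, because its servers reach $r(P)$ dimensions modulo the keys, and their contribution must vanish under the decoder.

{\it Remark: If $\lambda=0$, then (\ref{c:cost}) and (\ref{c:cover}) give $d_\Sigma-1\le t\le d(\cN_j)+b(\ov{\cN_j})-1$ for all $j$. Hence $t=d_\Sigma-1$, and $b_n=d_n$ at each server that misses a message. Condition (\ref{c:part}) is then automatic. The schemes of \cite{PID} lie in this part of the region.}

{\it Remark: Let $N=K$ and $\cN_j=\{j\}$. Then (\ref{c:cover}) gives $d_k\ge1$, the one-part partition gives $b_k\ge d_k$, and the partition into singletons gives $t\ge d_k+K-2$. We recover the bounds $\delta_n\ge1$, $\rho_n\ge1$ and $\eta\ge K-1$ of \cite{Anon}.}

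\medskip
For a single common key, the region has a shorter description.

\begin{corollary}\label{cor:common}
With $\rho$ and $\lambda$ unconstrained, $(\delta,\eta)$ is achievable if and only if some $d$ with $0\le d\le\delta$ satisfies $d(\cN_j)\ge1$ for all $j$, and
\begin{equation}
d_\Sigma-1-\eta\le\sum_{P\in\cP}\min\{|P|,\,d(\cN_P)-1\} \label{eq:common}
\end{equation}
for all $k$ and all partitions $\cP$ of $[1:K]\setminus\{k\}$.
\end{corollary}

{\it Proof:} Necessity follows from $t\le\eta$ and $r(P)\le d(\cN_P)$. For sufficiency, take $b=d$ and $t=\min\{\eta,d_\Sigma-1\}$. Then $r(P)=\min\{d(\cN_P),d_\Sigma-t\}\ge1$ for nonempty $P$, so every summand in (\ref{c:part}) is nonnegative. If $t=d_\Sigma-1$, or if some summand equals $d_\Sigma-1-t$, then (\ref{c:part}) is immediate. Otherwise it coincides with (\ref{eq:common}). \hfill\QED

\medskip
Suppose that every server stores exactly two messages. Regard the messages as vertices and the servers as edges, and let $\partial P$ be the set of edges with exactly one end in $P$.

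\begin{corollary}\label{cor:tsp}
Let $K\ge3$, let every server store two messages, and leave $\lambda$ unconstrained. The download vector $\delta$ is achievable with $\eta=0$ if and only if some $d$ with $0\le d\le\delta$ satisfies
\begin{equation}
d(\partial\{j\})=2\ \mbox{ for all } j,\qquad d(\partial P)\ge2\ \mbox{ for all }\emptyset\ne P\subsetneq[1:K]. \label{eq:tsp}
\end{equation}
\end{corollary}

These are the subtour elimination constraints of the traveling salesman problem \cite{DFJ}. So PID without keys is possible exactly when the storage graph has a fractional Hamiltonian cycle.

{\it Proof:} We use the identity $2d(\cN_P)=\sum_{j\in P}d(\cN_j)+d(\partial P)$. If (\ref{eq:tsp}) holds, then $d_\Sigma=K$ and $d(\cN_P)\ge|P|+1$ for nonempty proper $P$, so Corollary \ref{cor:common} applies.

Conversely, apply (\ref{eq:common}) to the partitions into singletons. Each of them gives $d_\Sigma\le K$. Their sum over $k$ gives $K(d_\Sigma-1)\le(K-1)(2d_\Sigma-K)$, that is, $d_\Sigma\ge K$. Hence $d_\Sigma=K$ and every summand equals $1$, so $d(\cN_j)\ge2$ for all $j$. Equality holds because $\sum_jd(\cN_j)=2K$. Now choose $k\notin P$ and use the partition formed by $P$ and singletons. It gives $d(\cN_P)\ge|P|+1$, which is $d(\partial P)\ge2$. \hfill\QED

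\medskip
Next we let the storage be designed, as in \cite{PID}. Let $C(\eta,\sigma)$ be the largest rate over all patterns with $M$ messages per server and all achievable tuples with total key size $\eta$ and $\rho_\Sigma\le\sigma$. The leakage is unconstrained in this definition.

\begin{theorem}\label{thm:design}
Let $2\le M<K$ and $N\ge K$. Then
\begin{equation}
C(\eta,\sigma)=\frac{KM-K-M}{K(K-2-\tau)},\qquad\mbox{where }\ \tau=\min\Big\{\eta,\ \Big(1-\frac MK\Big)\sigma,\ \frac KM-1\Big\}. \label{eq:cap}
\end{equation}
The least leakage possible under these key budgets is $1/C(\eta,\sigma)-1-\tau$. Cyclic storage on $K$ servers achieves both optima at once. Both converse bounds also hold for $N<K$.
\end{theorem}

The proof is in Section \ref{sec:design}. Setting $\tau=0$ gives (\ref{eq:nokey}). At the other end, rate $M/K$ requires $\eta\ge K/M-1$, so for $2\le M<K$ the rate-$M/K$ scheme of \cite{PID} uses the least possible randomness.

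Theorem \ref{thm:region} constrains the keys one at a time and all together. Constraints on pairs lead to a very different answer.

\begin{theorem}\label{thm:undec}
No algorithm can decide, given a storage pattern and rational numbers $\rho_{n,n'}$ for $n,n'\in[1:N]$, whether for every $\epsilon>0$ there is a PID scheme with
\begin{equation}
H(Z_n,Z_{n'})\le(\rho_{n,n'}+\epsilon)L\qquad\mbox{for all }n,n'\in[1:N]. \label{eq:pairs}
\end{equation}
Here $n=n'$ is included, and the download and the leakage are unconstrained.
\end{theorem}

The proof, in Section \ref{sec:undec}, is a reduction from the recognition of almost entropic matroids, which Yashfe proved to be undecidable \cite{Yashfe}.

\section{Proof of Theorem \ref{thm:region}}\label{sec:region}
\subsection{Converse}
Fix a scheme, and let $(\delta,\rho,\eta,\lambda)$ be the smallest tuple that satisfies (\ref{eq:costs}) with $\epsilon=0$. The set described in the theorem is closed, and increasing a coordinate does not leave it. It therefore suffices to show that it contains this tuple. Define
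\begin{equation}
d_n=\frac{H(A_n\mid A_1,\dots,A_{n-1})}{L},\qquad b_n=\min\{d_n,\rho_n\},\qquad t=\max_k\frac{H(A^{[k]}\mid\bW)}{L},
\end{equation}
and let $k^*$ attain the maximum. Then $H(A\mid W)=(d_\Sigma-1)L$. For $J\subseteq[1:K]$, put $\cN_J^+=\cN_J\cup\{n:d_n\le\rho_n\}$, so that
\begin{equation}
d(\cN_J^+)+\rho(\ov{\cN_J^+})=d(\cN_J)+b(\ov{\cN_J}). \label{eq:plus}
\end{equation}
We begin by refining the covering bound of \cite[Lemma 1]{PID}.

\begin{lemma}\label{lem:basic}
Every set of servers $\cB$ satisfies $H(A\mid A_{\ov\cB})\le d(\cB)L$. If $\cB\supseteq\cN_j$ for some $j$, then $A_{\ov\cB}$ is independent of $W$, and
\begin{equation}
H(A\mid A_{\ov\cB},W)\le(d(\cB)-1)L. \label{eq:basic}
\end{equation}
\end{lemma}

{\it Proof:} By the chain rule, $H(A\mid A_{\ov\cB})=\sum_{n\in\cB}H(A_n\mid A_{\ov\cB},A_1,\dots,A_{n-1})\le d(\cB)L$. If $\cB\supseteq\cN_j$, then $A^{[j]}_{\ov\cB}$ is a function of $(\bW_{-\{j\}},Z)$ and is independent of $W_j$. By privacy, $A_{\ov\cB}$ is independent of $W$. Hence $H(A\mid A_{\ov\cB})=L+H(A\mid A_{\ov\cB},W)$. \hfill\QED

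\medskip
The first three inequalities of (\ref{c:cost}) are immediate. The fourth holds because $W_k$ is a function of $A^{[k]}$ and is independent of the other messages, so that
\[
I(A^{[k]};\bW_{-\{k\}})=H(A^{[k]}\mid W_k)-H(A^{[k]}\mid\bW)\ge(d_\Sigma-1-t)L.
\]
For every $\cB$, the answers $A^{[k^*]}_{\ov\cB}$ are a function of $(\bW,Z_{\ov\cB})$. Therefore
\[
tL\le\rho(\ov\cB)L+H(A\mid A_{\ov\cB},W).
\]
Combine this with Lemma \ref{lem:basic} and (\ref{eq:plus}). The choice $\cB=\cN_\emptyset^+$ gives $t\le b_\Sigma$, which completes (\ref{c:box}). The choice $\cB=\cN_{\{j\}}^+$ gives $t\le d(\cN_j)+b(\ov{\cN_j})-1$. Also $d(\cN_j)\ge1$ by (\ref{eq:basic}). These two inequalities are (\ref{c:cover}).

It remains to prove (\ref{c:part}). Fix $k$ and $\cP$. The summand for a part $P$ is the smallest of
\[
|P|,\qquad d(\cN_P)-1,\qquad d(\cN_P)+b(\ov{\cN_P})-t-1.
\]
Assign $P$ to $\cP_0$, $\cP_1$ or $\cP_2$ accordingly, breaking ties arbitrarily. Define
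\[
\cB_P=\cN_P,\ \ X_P=Z\quad\mbox{for }P\in\cP_1,\qquad\qquad \cB_P=\cN_P^+,\ \ X_P=Z_{\ov{\cB_P}}\quad\mbox{for }P\in\cP_2,
\]
and set
\[
c=|\cP_2|,\qquad m_0=\sum_{P\in\cP_0}|P|,\qquad \Gamma=d_\Sigma-1-\sum_{P\in\cP_1\cup\cP_2}\big(d(\cB_P)-1\big).
\]
By (\ref{eq:plus}), our goal is
\begin{equation}
\Gamma+(c-1)t-\sum_{P\in\cP_2}\rho(\ov{\cB_P})\le m_0. \label{eq:goal}
\end{equation}

For $U$ jointly distributed with $A$, and for $V$ jointly distributed with $Z$, define
\begin{align}
\Delta(U)&=I(U;A\mid W)-\sum_{P\in\cP_1\cup\cP_2}I(U;A\mid A_{\ov{\cB_P}},W),\\
\Phi(V)&=I(V;Z)-\sum_{P\in\cP_2}I(V;Z\mid X_P)=\sum_{P\in\cP_2}I(V;X_P)-(c-1)I(V;Z). \label{eq:phi}
\end{align}
The value $\Delta(U)$ depends only on the distribution of $A$ and the channel from $A$ to $U$. By privacy, we may evaluate it under the delivery of any message. We bound it from above using the delivery of $W_k$, and from below using the delivery of $W_{k^*}$.

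\begin{lemma}\label{lem:upper}
Let $U$ be the output of any channel with input $A^{[k]}$, so that $U-A^{[k]}-(\bW,Z)$ is a Markov chain. Then $\Delta(U)\le m_0L+\Phi\big((U,\bW)\big)$.
\end{lemma}

{\it Proof:} Take $(A,W)=(A^{[k]},W_k)$. Since $A$ is a function of $(\bW,Z)$, the Markov chain gives $I(U;A)=I(U;\bW,Z)$. Hence every function $Y$ of $A$ satisfies
\begin{equation}
I(U;A\mid Y)=I(U;\bW,Z)-I(U;Y). \label{eq:fun}
\end{equation}
With $Y=W_k$, we obtain
\begin{equation}
I(U;A\mid W)=I(U;\bW_{-\{k\}}\mid W_k)+I(U;Z\mid\bW)\le\sum_{P\in\cP}I(U;W_P\mid\bW_{-P})+I(U,\bW;Z). \label{eq:up1}
\end{equation}
Here we expanded the first term by the chain rule over the parts. Because the messages are independent, conditioning each resulting term on all of $\bW_{-P}$ can only increase it.

Let $P\in\cP_1\cup\cP_2$. No server outside $\cB_P$ stores a message of $P$, and $k\notin P$. So $(A_{\ov{\cB_P}},W)$ is a function of $(\bW_{-P},X_P)$, and (\ref{eq:fun}) gives
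\begin{align}
I(U;A\mid A_{\ov{\cB_P}},W)&\ge I(U;W_P,Z\mid\bW_{-P},X_P)\notag\\
&=I(U;W_P\mid\bW_{-P},X_P)+I(U;Z\mid\bW,X_P)\notag\\
&\ge I(U;W_P\mid\bW_{-P})+I(U,\bW;Z\mid X_P). \label{eq:up2}
\end{align}
The last step uses the independence of $Z$ and $\bW$. The final term is zero for $P\in\cP_1$. Subtract (\ref{eq:up2}) from (\ref{eq:up1}) for all $P\in\cP_1\cup\cP_2$, and use $I(U;W_P\mid\bW_{-P})\le|P|L$ for $P\in\cP_0$. \hfill\QED

\begin{lemma}\label{lem:lower}
Suppose $c\ge1$. For every $V$ jointly distributed with $Z$, there is a channel from $A$ to some $U$ such that
\[
\Delta(U)\ge\Big(\Gamma+(c-1)t-\sum_{P\in\cP_2}\rho(\ov{\cB_P})\Big)L+\Phi(V).
\]
\end{lemma}

{\it Proof:} Draw $(V,Z)$ independently of $\bW$. Take $(A,W)=(A^{[k^*]},W_{k^*})$ and $U=(V,\bW)$. The channel is the conditional distribution of $U$ given $A$. Let $h=H(A\mid U)$. Then
\begin{equation}
h=tL-I(A;V\mid\bW)\ge tL-I(V;Z). \label{eq:h}
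\end{equation}
Since $U$ contains $W$, we have $I(U;A\mid W)=(d_\Sigma-1)L-h$. For the same reason, Lemma \ref{lem:basic} gives
\[
I(U;A\mid A_{\ov{\cB_P}},W)\le(d(\cB_P)-1)L-H(A\mid A_{\ov{\cB_P}},U).
\]
For $P\in\cP_1$ we discard the last entropy. For $P\in\cP_2$, the answers $A_{\ov{\cB_P}}$ are a function of $(\bW,X_P)$, so
\[
H(A\mid A_{\ov{\cB_P}},U)=h-H(A_{\ov{\cB_P}}\mid U)\ge h-H(X_P\mid V)\ge h-\rho(\ov{\cB_P})L+I(V;X_P).
\]
Adding these bounds yields
\[
\Delta(U)\ge\Gamma L+(c-1)h-\sum_{P\in\cP_2}\rho(\ov{\cB_P})L+\sum_{P\in\cP_2}I(V;X_P).
\]
Now apply (\ref{eq:h}), which is allowed because $c\ge1$, and then (\ref{eq:phi}). \hfill\QED

\medskip
We can now prove (\ref{eq:goal}). If $c=0$, use Lemma \ref{lem:upper} with $U=A^{[k]}$. Lemma \ref{lem:basic} gives $\Delta(U)\ge\Gamma L$, while $\Phi((U,\bW))=H(A^{[k]}\mid\bW)\le tL$. Thus $\Gamma-t\le m_0$, as required.

If $c\ge1$, let $\kappa=\sup_V\Phi(V)$, which lies in $[0,H(Z)]$. Given $V$, take the channel from Lemma \ref{lem:lower} and feed it with $A^{[k]}$. This does not change $\Delta(U)$. The pair $(U,\bW)$ is one of the variables in the supremum, so Lemma \ref{lem:upper} gives
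\[
\Big(\Gamma+(c-1)t-\sum_{P\in\cP_2}\rho(\ov{\cB_P})\Big)L+\Phi(V)\le\Delta(U)\le m_0L+\kappa.
\]
Take the supremum over $V$ and cancel $\kappa$. This proves (\ref{eq:goal}) and completes the converse.

\subsection{Achievability}
\subsubsection{Example with $K=N=4$, $M=3$ and no keys}
Let Server $n$ store every message except $W_n$. Each message has $5$ bits, and Server $n$ sends two bits $(\alpha_n,\beta_n)$. The rate is $5/8$, which matches (\ref{eq:nokey}). The user always outputs
\[
(\beta_1+\alpha_2,\ \ \beta_2+\alpha_3,\ \ \beta_3+\alpha_4,\ \ \beta_4+\alpha_1,\ \ \alpha_1+\alpha_2+\alpha_3+\alpha_4).
\]
Let $x_j$ be the first bit of $W_j$. The message $W_4=(w_1,\dots,w_5)$ is delivered as follows.
\[
\begin{array}{|c|c|c|c|c|}\hline
 & \mbox{\small Server 1} & \mbox{\small Server 2} & \mbox{\small Server 3} & \mbox{\small Server 4}\\ \hline
\alpha_n & x_2+x_3+w_4 & x_3+w_4+w_5 & x_1 & x_1+x_2\\ \hline
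\beta_n & x_3+w_1+w_4+w_5 & x_1+w_2 & x_1+x_2+w_3 & x_2+x_3\\ \hline
\end{array}
\]
The output is $W_4$. The eight answer bits determine the eight independent bits $w_1,\dots,w_5,x_1,x_2,x_3$, so they are uniform. The other messages are delivered by shifting the indices $1,\dots,4$ cyclically.

Here the decoder has a kernel of dimension $3$. Each undelivered message supplies one kernel vector supported on its own servers, and these vectors span the kernel. The general proof constructs a decoder with the same spanning property, modulo the keys.

\subsubsection{General proof}
We first work over the algebraic closure $\mathbb{F}$ of $\mathbb{F}_q$. As $\mathbb{F}$ is infinite, any finite set of nonzero polynomials has a point where none of them vanishes. For subspaces $\sE_1,\dots,\sE_K$ of a finite dimensional space $\sQ$, write $\sE_J=\sum_{j\in J}\sE_j$. The next lemma is Lov\'asz's geometric form of the Dilworth truncation \cite{Lovasz}. We include a proof that is valid in positive characteristic.

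\begin{lemma}\label{lem:lovasz}
If all $\sE_j$ are nonzero, there is a hyperplane $\sH$ of $\sQ$, containing no $\sE_j$, such that every nonempty $J\subseteq[1:K]$ has a partition $\cP$ with
\[
\dim\sum_{j\in J}(\sE_j\cap\sH)=\sum_{P\in\cP}(\dim\sE_P-1).
\]
\end{lemma}

{\it Proof:} Let $\Omega$ be the set of linear functionals that vanish identically on no $\sE_j$. For $f\in\Omega$, the space $\sE_P\cap\ker f$ is spanned by the vectors $f(e)e'-f(e')e$, where $e,e'$ range over a basis of $\sE_P$. So for each family $\cQ$ of nonempty subsets of $[1:K]$, the dimension of $\sum_{P\in\cQ}(\sE_P\cap\ker f)$ is the rank of a matrix whose entries are linear in $f$. We can therefore choose $f\in\Omega$ that maximizes all these dimensions at once. Put $\sH=\ker f$ and $\sF_P=\sE_P\cap\sH$.

Among the partitions $\cP$ of $J$ with $\sum_{P\in\cP}\sF_P=\sum_{j\in J}\sF_{\{j\}}$, take one with the fewest parts. It suffices to show that its sum is direct. Suppose not, and let $\cQ\subseteq\cP$ be a minimal subfamily whose sum $\sF=\sum_{P\in\cQ}\sF_P$ is not direct. Then $|\cQ|\ge2$, and there is a nontrivial relation $\sum_{P\in\cQ}x_P=0$ with $x_P\in\sF_P$. By minimality, every $x_P$ is nonzero and every proper subfamily of the $x_P$ is linearly independent.

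Pick $u_P\in\sE_P$ with $f(u_P)=1$. Given distinct $P',P''\in\cQ$, there is a functional $g$ with $g(x_{P'})=1$, $g(x_{P''})=-1$, and $g(x_P)=0$ for the other $P\in\cQ$. For $s\in\mathbb{F}$, define a linear map on the external direct sum $\bigoplus_{P\in\cQ}\sF_P$ by
\[
\Psi_s(y)=\sum_{P\in\cQ}\Big(\big(1+s\,g(u_P)\big)y_P-s\,g(y_P)u_P\Big).
\]
The summand for $P$ lies in $\sE_P\cap\ker(f+sg)$. For all but finitely many $s$ we have $f+sg\in\Omega$, and then $\operatorname{rank}\Psi_s\le\dim\sF$ by the choice of $f$.

Now $\Psi_s(x)=sv$, where $v=\sum_Pg(u_P)x_P-(u_{P'}-u_{P''})$. Choose vectors $y^{(i)}$ whose images under $\Psi_0$ form a basis of $\sF$. If $v\notin\sF$, then $v$ and the vectors $\Psi_s(y^{(i)})$ are independent at $s=0$, and hence for all but finitely many $s$. This contradicts the rank bound. So $v\in\sF$, and therefore $u_{P'}-u_{P''}\in\sF$.

This holds for all $P',P''\in\cQ$. Writing $P^*$ for the union of the members of $\cQ$, we get $\sE_{P^*}=\sF+\mathbb{F}u_{P'}$, and so $\sF=\sF_{P^*}$. Merging $\cQ$ into the single part $P^*$ contradicts the choice of $\cP$. \hfill\QED

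\begin{lemma}\label{lem:iterate}
If $\dim\sE_j\ge L$ for all $j$, there is a subspace $\sH$ of codimension $L$ in $\sQ$ such that $\sE_j+\sH=\sQ$ for all $j$, and for every nonempty $J$,
\[
\dim\sum_{j\in J}(\sE_j\cap\sH)\ge\min_{\cP}\sum_{P\in\cP}(\dim\sE_P-L),
\]
where $\cP$ ranges over the partitions of $J$.
\end{lemma}

{\it Proof:} We use induction on $L$. For $L=0$ take $\sH=\sQ$. Let $\sH'$ be the subspace obtained for $L-1$. The spaces $\sE_j'=\sE_j\cap\sH'$ have dimension $\dim\sE_j-L+1\ge1$. Apply Lemma \ref{lem:lovasz} to them inside $\sH'$ to obtain $\sH$. Then $\dim(\sE_j\cap\sH)=\dim\sE_j-L$, which means that $\sE_j+\sH=\sQ$. For some partition $\cP'$ of $J$,
\[
\dim\sum_{j\in J}(\sE_j\cap\sH)=\sum_{P'\in\cP'}(\dim\sE'_{P'}-1).
\]
Applying the induction hypothesis to each $P'$ gives a refinement $\cP$ of $\cP'$ for which the right side is at least $\sum_{P\in\cP}(\dim\sE_P-L+1)-|\cP'|$. Since $|\cP'|\le|\cP|$, the claim follows. \hfill\QED

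\medskip
We also use the defect form of Rado's theorem \cite{Rado,Perfect}. For a finite family of subspaces $(\sF_i)_{i\in\mathcal{I}}$, the largest dimension spanned by a choice of one vector from each $\sF_i$ is
\begin{equation}
\min_{\mathcal{I}'\subseteq\mathcal{I}}\Big(\dim\sum_{i\in\mathcal{I}'}\sF_i+|\mathcal{I}\setminus\mathcal{I}'|\Big). \label{eq:rado}
\end{equation}

Conditions (\ref{c:box})--(\ref{c:part}) define a rational polyhedron of triples $(d,b,t)$, and its rational points are dense in it. So it suffices to achieve the tuple $(d,b,t,d_\Sigma-1-t)$ for a rational triple. Choose $L$ so that all $d_nL$, $b_nL$ and $tL$ are integers.

{\it Keys.} Let $\sV=\mathbb{F}^{d_\Sigma L}$, and assign $d_nL$ of its coordinates to Server $n$. Let $\sV_{\cB}$ consist of the vectors supported on the coordinates of the servers in $\cB$. Mark $b_nL$ of the coordinates of Server $n$. Let $\sT\subseteq\sV$ be a Reed--Solomon code of dimension $tL$ on the $b_\Sigma L$ marked coordinates, extended by zero elsewhere. This is possible by (\ref{c:box}). Because the code is MDS,
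\[
\dim(\sT\cap\sV_\cB)=\big(t-b(\ov\cB)\big)^+L.
\]
Let $\sQ=\sV/\sT$, and let $\sE_j$ be the image of $\sV_{\cN_j}$ in $\sQ$. By (\ref{eq:r}), $\dim\sE_J=r(J)L$.

{\it Decoder.} By (\ref{c:cover}), Lemma \ref{lem:iterate} applies. It gives $\sH\subseteq\sQ$ with $\dim\sH=(d_\Sigma-1-t)L$. Let $\mathbf{G}:\sV\to\mathbb{F}^L$ be a surjective linear map whose kernel is the preimage of $\sH$. Since $\sE_j+\sH=\sQ$, there is a matrix $\mathbf{F}_j$ with $L$ columns in $\sV_{\cN_j}$ such that $\mathbf{G}\mathbf{F}_j$ is the identity.

{\it Masks.} We claim that $L$ vectors can be chosen from each $\sE_j\cap\sH$ so that, for every $k$, the vectors with $j\ne k$ span $\sH$. First fix $k$, and apply (\ref{eq:rado}) to $L$ copies of each $\sE_j\cap\sH$ with $j\ne k$. A spanning choice exists provided that
\[
\dim\sum_{j\in J}(\sE_j\cap\sH)+(K-1-|J|)L\ge(d_\Sigma-1-t)L\qquad\mbox{for all }J\subseteq[1:K]\setminus\{k\}.
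\]
By Lemma \ref{lem:iterate}, the first term is at least $\sum_{P\in\cP}(r(P)-1)L$ for some partition $\cP$ of $J$, where $\cP$ is empty if $J$ is. Extend $\cP$ by singletons to a partition of $[1:K]\setminus\{k\}$. The required inequality then follows from (\ref{c:part}). Thus for each $k$, some determinant that certifies spanning is a nonzero polynomial in the chosen vectors. Choose the vectors so that all $K$ determinants are nonzero. This proves the claim.

Lift the $L$ vectors chosen for $j$ to $\sV_{\cN_j}$, and let them be the columns of $\mathbf{R}_j$. Let the columns of $\mathbf{T}$ be a basis of $\sT$. Then for every $k$,
\begin{equation}
\mbox{the columns of $\mathbf{T}$ and of the matrices $\mathbf{R}_j$, $j\ne k$, span }\ker\mathbf{G}. \label{eq:span}
\end{equation}

{\it Scheme.} The entries of all these matrices lie in a finite extension $\mathbb{F}_{q^m}$, and ranks do not depend on the field in which they are computed. We use messages of $mL$ symbols of $\mathbb{F}_q$, viewed as $L$ symbols of $\mathbb{F}_{q^m}$. This multiplies all sizes by $m$ and leaves their ratios unchanged.

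Let $Z$ be uniform on the column space of $\mathbf{T}$ over $\mathbb{F}_{q^m}$, and let $Z_n$ consist of its coordinates at Server $n$. The normalized total key size is $t$, and the normalized size of $Z_n$ is at most $b_n$. The answers are
\begin{equation}
A^{[k]}=\mathbf{F}_kW_k+\sum_{j\ne k}\mathbf{R}_jW_j+Z. \label{eq:scheme}
\end{equation}
Each server can compute its own coordinates, because $\mathbf{F}_j$ and $\mathbf{R}_j$ vanish outside the servers in $\cN_j$. By (\ref{eq:span}), the vector $\sum_{j\ne k}\mathbf{R}_jW_j+Z$ is uniform on $\ker\mathbf{G}$, and it is independent of $W_k$. Hence $\mathbf{G}A^{[k]}=W_k$, and $A^{[k]}$ is uniform on the whole answer space. The scheme is therefore correct and private. Its leakage is $H(A^{[k]}\mid W_k)-H(A^{[k]}\mid\bW)$, which equals $d_\Sigma-1-t$ after normalization. This completes the proof of Theorem \ref{thm:region}. \hfill\QED

\section{Proof of Theorem \ref{thm:design}}\label{sec:design}
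Let $a=(KM-K-M)/K$. Since $2\le M<K$, we have $0<a\le K-2$. Let $D^*=(K-2-\tau)/a$ be the reciprocal of the rate in (\ref{eq:cap}). Then $K/M\le D^*\le K$, and $D^*=K/M$ when $\tau=K/M-1$.

\subsection{Converse}
Take any $N$ and any pattern with $M$ messages per server. Let $(d,b,t)$ be given by Theorem \ref{thm:region} for an achievable tuple with $\rho_\Sigma\le\sigma$. Double counting gives
\[
\sum_jd(\cN_j)=Md_\Sigma,\qquad\sum_jb(\ov{\cN_j})=(K-M)b_\Sigma\le(K-M)\sigma.
\]
Summing (\ref{c:cover}) shows that $d_\Sigma\ge K/M$. This settles the case $\tau=K/M-1$, in which the claimed leakage bound is zero.

Otherwise $\tau=\min\{\eta,(1-M/K)\sigma\}$. Put $x=(t-(1-M/K)\sigma)^+$, so that $t-x\le\tau$. By the convexity of $(\cdot)^+$, we have $\sum_jr(\{j\})\le Md_\Sigma-Kx$. Sum (\ref{c:part}) over $k$, using the partitions into singletons, to get
\[
K(d_\Sigma-1-t)\le(K-1)(Md_\Sigma-Kx-K).
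\]
After rearranging,
\[
a\,d_\Sigma\ge K-2-t+(K-1)x\ge K-2-\tau+(K-2)x\ge a(D^*+x).
\]
Hence $\delta_\Sigma\ge d_\Sigma\ge D^*$, and $\lambda\ge d_\Sigma-1-t\ge D^*-1-(t-x)\ge D^*-1-\tau$.

\subsection{Achievability}
Use $K$ servers, indexed modulo $K$, and leave any others silent. Let $\cN_j=\{j+1,\dots,j+M\}$. Set
\[
d_n=d_0=\frac{D^*}{K},\qquad b_n=b_0=\frac{\tau}{K-M},\qquad t=\tau.
\]
Then $b_0\le1/M\le d_0$ and $t\le Kb_0\le\sigma$, so (\ref{c:box}) and the key budgets hold. Let $e=Md_0-1\ge0$. The definition of $D^*$ is equivalent to
\begin{equation}
d_\Sigma-1-t=(K-1)e. \label{eq:e}
\end{equation}
Since $D^*\le K$, this gives $e\le1$. It also gives $(K-M)(d_0-b_0)=(K-2)e$, so $d_0-b_0\ge e$. For nonempty $P$, (\ref{eq:r}) becomes
\[
r(P)-1=e+(d_0-b_0)(|\cN_P|-M).
\]
In particular, (\ref{c:cover}) holds.

If $|\cN_P|=K$, then $r(P)-1=(K-1)e$. Otherwise $|\cN_P|\ge|P|+M-1$, because a nonempty proper subset of $\mathbb{Z}_K$ grows when it is united with its shift by one. In that case $r(P)-1\ge|P|e$. So whenever $|P|\le K-1$, we have $\min\{|P|,r(P)-1\}\ge|P|e$. Summing over a partition and using (\ref{eq:e}) proves (\ref{c:part}). By Theorem \ref{thm:region}, download $D^*$ and leakage $D^*-1-\tau$ are achievable together. \hfill\QED

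\section{Proof of Theorem \ref{thm:undec}}\label{sec:undec}
A function on the subsets of a finite set $E$ is \emph{almost entropic} if it is a pointwise limit of functions $X\mapsto H(Y_X)$, where $(Y_e)_{e\in E}$ are jointly distributed random variables. These functions form a closed convex cone, so the base of the logarithm does not matter. We use two known results.
\begin{enumerate}
\item No algorithm decides whether the rank function of a given finite matroid is almost entropic \cite[Theorem 1, in its matroid form]{Yashfe}.
\item Let $Y_1,\dots,Y_s$ be jointly distributed, and let $R_1,\dots,R_s>0$ satisfy $\sum_{i\in S}R_i<H(Y_S)$ for every nonempty $S\subseteq[1:s]$. Take $m$ i.i.d.\ copies of $(Y_1,\dots,Y_s)$. There are maps from each $Y_i^m$ to strings of $\lfloor mR_i\rfloor$ symbols such that the joint distribution of the strings is within total variation distance $o(1)$ of uniform as $m\to\infty$ \cite[Theorem 1]{OSRB}.
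\end{enumerate}

\subsection{The reduction}
Take a matroid on $E$ with rank function $\rk$. We may assume that $\nu=\rk(E)\ge1$. For each pair $(X,B)$, where $X\subseteq E$ and $B$ is a basis with $|B\cap X|=\rk(X)$, create a \emph{group} of new servers. The group has one server labeled $X$, and one server labeled $\{e\}$ for each $e\in B\setminus X$. Every $X\subseteq E$ occurs in some pair, so there are at least two groups. Add one further server, the \emph{hub}, labeled $E$.

Write $X_n$ for the label of Server $n$. For every group $\gamma$,
\begin{equation}
\rk\Big(\bigcup_{n\in S}X_n\Big)=\sum_{n\in S}\rk(X_n)\ \mbox{ for all }S\subseteq\gamma,\qquad\quad\sum_{n\in\gamma}\rk(X_n)=\nu. \label{eq:add}
\end{equation}
Each group $\gamma$ has two messages. The message $W_{\gamma,0}$ is stored at the servers of $\gamma$. The message $W_{\gamma,1}$ is stored at the servers of $\gamma$ and at the hub. The budgets are
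\[
\rho_{n,n'}=\rk(X_n\cup X_{n'})/\nu.
\]
This instance is computable from the matroid. We show that (\ref{eq:pairs}) can be met for every $\epsilon>0$ if and only if $\rk$ is almost entropic. The first result above then proves the theorem.

\subsection{From schemes to the matroid}
Consider any scheme and any group $\gamma$. By Lemma \ref{lem:basic}, $A_{\ov\gamma}$ is independent of $W$, because no server outside $\gamma$ stores $W_{\gamma,0}$. Likewise $A_\gamma$ is independent of $W$, because $\gamma$ does not store the messages of another group. Therefore
\[
I(A_\gamma;A_{\ov\gamma}\mid W)=I(A_\gamma;A_{\ov\gamma},W)\ge I(A_\gamma;W\mid A_{\ov\gamma})=L.
\]
Evaluate the left side under the delivery of $W_{\gamma,1}$. Given this message, $A_\gamma$ is a function of $(W_{\gamma,0},Z_\gamma)$, while $A_{\ov\gamma}$ is a function of $Z$ and the messages of the other groups. By data processing, the left side is at most $H(Z_\gamma)$. Hence $H(Z_\gamma)\ge L$.

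Now take schemes that satisfy (\ref{eq:pairs}) with $\epsilon\to0$. The functions $S\mapsto\nu H(Z_S)/L$ are bounded, so a subsequence converges to an almost entropic function $f$ on sets of servers. It satisfies
\[
f(\gamma)\ge\nu,\qquad f(\{n,n'\})\le\rk(X_n\cup X_{n'}).
\]
By (\ref{eq:add}) and subadditivity, $f(S)=\sum_{n\in S}\rk(X_n)$ for every subset $S$ of a group. If $n$ and $n'$ are servers other than the hub and $X_n\subseteq X_{n'}$, it follows that $f(\{n,n'\})=f(\{n'\})$. By submodularity, adding $n$ to a set that contains $n'$ then leaves $f$ unchanged.

For each $e\in E$, choose a server $n_e$ labeled $\{e\}$ from some group. Fix $X\subseteq E$. Some group has a server labeled $X$, so $f(\{n_e:e\in X\})\le\rk(X)$. For the reverse inequality, take a basis $B$ with $|B\cap X|=\rk(X)$. In the group of $(\emptyset,B)$, the set of servers labeled $\{e\}$ with $e\in B\cap X$ has value $\rk(X)$. Adding these servers to $\{n_e:e\in X\}$ does not change $f$. Thus $f(\{n_e:e\in X\})=\rk(X)$ for all $X$, and $\rk$ is almost entropic.

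\subsection{From the matroid to schemes}
Suppose that $\rk$ is almost entropic. For $0<\xi<1/2$, choose $(Y_e)_{e\in E}$ with $|H(Y_X)-\rk(X)|\le\xi$ for all $X$. Take $m$ i.i.d.\ copies, independent of the messages, and let $\ell=\lfloor(1-2\xi)m\rfloor$ and $L=\nu\ell$.

By (\ref{eq:add}), the second result above applies to the servers of positive rank in each group $\gamma$, with variables $Y_{X_n}$ and rates $(1-2\xi)\rk(X_n)$. After truncation, each $n\in\gamma$ gets a string of $\ell\rk(X_n)$ symbols that is a function of $Y_{X_n}^m$. The concatenation of these strings is within $o(1)$ of uniform on $\mathbb{F}_q^L$. Couple it with an exactly uniform vector $U_\gamma=(U_n)_{n\in\gamma}$ so that the two agree with probability $1-o(1)$. Do this for every group, independently of the messages. Fano's inequality gives $H(U_n\mid Y_{X_n}^m)=o(m)$.

Give $Z_n=U_n$ to each server in a group, and give all the $U_n$ to the hub. Since the hub is labeled $E$, all $n$ and $n'$ satisfy
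\[
H(Z_n,Z_{n'})\le m\big(\rk(X_n\cup X_{n'})+\xi\big)+o(m).
\]
This implies (\ref{eq:pairs}) when $\xi$ is small and $m$ is large.

It remains to specify the answers. The mask of a group $\gamma$ is $W_{\gamma,1}$, unless this message is being delivered, in which case the mask is $U_\gamma$. Each group sends its mask, and the group that stores the delivered message adds that message to it. Server $n$ of a group sends the $\ell\rk(X_n)$ coordinates that correspond to $U_n$, which it can compute. The hub knows every mask and sends the negative of their sum.

The masks are independent and uniform, and they are independent of the delivered message. So the answers are jointly uniform, and the vectors sent by the groups and the hub always sum to the delivered message. The scheme has zero error and perfect privacy. \hfill\QED

\section{Discussion}
For uncoded storage and keys of the designer's choice, Theorem \ref{thm:region} answers both randomness questions of \cite{PID}. It shows that keys and undelivered messages do the same job, which is to fill the kernel of the decoder. They differ in where they are available and in whether their use leaks information.

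Several ingredients have close relatives elsewhere. Partition expressions govern multiterminal secret key agreement \cite{CN}. For $t=0$, Lemma \ref{lem:iterate} concerns sums of subcodes of a generic code with prescribed supports, and is a dual form of the generic intersection formula used for higher order MDS codes \cite{BGM}. Suprema of functionals such as $\Phi$ appear in the study of hypercontractivity and of local transformations of correlated sources \cite{BG}. Attaching the channel of one delivery to another is an instance of the copy construction of Zhang and Yeung \cite{ZY}.

The scheme (\ref{eq:scheme}) also has a consequence for anonymous communication \cite{Chaum,Anon}. A server sends the same answer for all messages that it does not store, so only the servers holding the delivered message need to know its index. The whole region is thus achievable when the other servers are not told which message is being delivered.

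Some questions remain. For $N<K$, Theorem \ref{thm:region} reduces storage design to finitely many linear programs, but we have no closed form. We have not tried to minimize the message length, which includes the degree of a field extension. Finally, the converse uses the fact that servers store whole, independent messages, and the corresponding region for coded storage \cite{VR} is not determined here.

\begin{thebibliography}{99}
\bibitem{PID} H. Sun, ``Private information delivery,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 12, 2020. arXiv:1806.05601.
\bibitem{Anon} H. Sun, ``The capacity of anonymous communications,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 6, 2019. arXiv:1804.01497.
\bibitem{VR} K. Vaidya and B. S. Rajan, ``Private information delivery with coded storage,'' arXiv:2202.03803, 2022.
\bibitem{Chaum} D. Chaum, ``The dining cryptographers problem: Unconditional sender and recipient untraceability,'' \emph{J. Cryptology}, vol. 1, no. 1, pp. 65--75, 1988.
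\bibitem{Lovasz} L. Lov\'asz, ``Flats in matroids and geometric graphs,'' in \emph{Combinatorial Surveys (Proc. Sixth British Combinatorial Conference)}, Academic Press, 1977, pp. 45--86.
\bibitem{Rado} R. Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol. 13, pp. 83--89, 1942.
\bibitem{DFJ} G. Dantzig, R. Fulkerson, and S. Johnson, ``Solution of a large-scale traveling-salesman problem,'' \emph{J. Oper. Res. Soc. America}, vol. 2, no. 4, pp. 393--410, 1954.
\bibitem{Yashfe} G. Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302, 2025.
\bibitem{Perfect} H. Perfect, ``A generalization of Rado's theorem on independent transversals,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 66, pp. 513--515, 1969.
\bibitem{OSRB} M. H. Yassaee, M. R. Aref, and A. Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 11, pp. 6760--6786, 2014.
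\bibitem{CN} I. Csisz\'ar and P. Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 12, pp. 3047--3061, 2004.
\bibitem{BGM} J. Brakensiek, S. Gopi, and V. Makam, ``Generic Reed--Solomon codes achieve list-decoding capacity,'' in \emph{Proc. ACM Symposium on Theory of Computing}, 2023.
\bibitem{BG} S. Beigi and A. Gohari, ``On the duality of additivity and tensorization,'' in \emph{Proc. IEEE International Symposium on Information Theory}, 2015.
\bibitem{ZY} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 4, pp. 1440--1452, 1998.
\end{thebibliography}
\end{document}
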